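# GFlowNet Mode Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFlowNet) can match any reward with a Markovian flow and with any backward policy. Both facts ignore the size of the network. We determine what remains of them for policies of size $T$ that assign $n$ binary variables one at a time. The rewards have $2^{n/2}$ equal modes, and the policy has gates that evaluate the reward and sample it exactly. For $n^{\omega(1)}\le T\le 2^{o(n/\log n)}$, the worst-case number of modes that can be covered is $T^{\Theta(1)}$ with a fixed or uniformly random order, $(n/\log T)^{(1+o(1))\log T}$ with the best Markovian flow, and $n^{(1+o(1))\log T}$ with the best history-dependent flow. At large polynomial size, the last two are $n^{\Theta(\log n)}$. These bounds are unconditional in the gate model and allow unlimited training. We also separate Markovian from non-Markovian flows exponentially. For rewards computed by small circuits, we obtain corresponding results from collision-resistant hashing and from one-way functions.

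## 1 Introduction

The theory of GFlowNets developed by Bengio et al. (2023) offers two freedoms. Every flow has a Markovian equivalent (their Prop. 23), so a policy can discard its history. The backward policy can be chosen freely (their Sec. 2.6), so a learner can look for an order of construction that makes the forward policy simple. This paper establishes how far these results extend once the size of the policy is taken into account.

### 1.1 What limits a GFlowNet?

Missing modes are usually blamed on exploration or optimization. We remove both difficulties. The policy is chosen with full knowledge of the reward, and at every step it may call an exact sampler for the target distribution.

One difficulty remains. The policy assigns a single variable and then forgets its random choices. After $k$ steps it must find a mode that agrees with the $k$ values already written, which can take about $2^k$ attempts. A policy of size $T$ therefore loses its freedom of choice after roughly $\log T$ steps. The number of modes it covers is governed by the information it holds at that moment.

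That information exceeds $\log T$ bits, because the state also records *which* variables have been assigned. We show that almost all of this additional information can be turned into distinct modes.

### 1.2 Contributions of this paper

The main result (Prop. 9) determines the worst-case number of modes covered by a policy of size $T=2^t$ with $b$ bits of hidden memory.

| Policy | $\log_2$ of the number of modes |
|---|---|
| Order independent of the sample, $b=0$ | $\Theta(t)$ |
| Markovian, any backward policy | $b+t\log(n/t)\pm O(t+\log^2 n)$ |
| History-dependent | $b+t\log n\pm O(t+\log^2 n)$ |

At polynomial size, the freedom to choose the backward policy thus raises the guarantee from polynomial to quasi-polynomial, and no further. One reward gives all the impossibility bounds (Sec. 3), and the matching policies work for every reward in the class (Sec. 4).

In Sec. 5 we construct a reward that a polynomial-size non-Markovian flow matches exactly. Every Markovian policy of size $2^{n/200}$ has total variation error $1-2^{-\Omega(n)}$ on it.

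These results treat the reward as a black box. Sec. 6 considers rewards computed by small circuits. For efficiently trained policies, exponentially secure hashing gives the last two rows of the table up to a constant factor in the term involving $t$. For pairs of forward and backward policies, a superpolynomial separation between Markovian and non-Markovian GFlowNets holds if and only if one-way functions exist.

### 1.3 Generation order in other works

Malkin et al. (2022) train the backward policy together with the forward policy, and Gritsaev et al. (2026) show experimentally that a learned order can help. Da Silva et al. (2026) prove that path dependence increases the expressivity of linear and graph neural network policies. The closest theoretical work is that of Arnon et al. (2026), on circuits that generate left to right or by insertion. Sec. 7 compares these results with ours and credits the techniques we use.

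## 2 Rewards, Policies and Coverage

Throughout, $n$ is even and sufficiently large, $m=n/2$, and logarithms are in base two.

### 2.1 Coded rewards

We use the DAG $G_n$ for joint distributions from Bengio et al. (2023, Sec. 5.3). Its states are the partial assignments $s\in\{0,1,*\}^n$, and each edge assigns one variable. We write $|s|$ for the number of assigned variables and $x\ge s$ if $x$ extends $s$. The terminating states are the full assignments, and $P_T$ denotes the law of the terminating state under a policy.

**Definition 1.** A **coded reward** is given by an injection $E:\{0,1\}^m\to\{0,1\}^n$. Its image $C$ is the set of **modes**, and the reward is $R=\mathbf 1_C$. The **decoder** $D$ maps $E(r)$ to $r$ and every other string to $\bot$. We write $C_s=\{x\in C:x\ge s\}$.

Such a reward is evaluated by one call to $D$ and sampled exactly by one call to $E$. Its partition function is $2^m$. Adding $2^{-2n}$ to $R$ makes it positive and changes the target by less than $2^{-n}$ in total variation.

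### 2.2 Policies of bounded size

Circuits consist of Boolean gates of fan-in two and fair coins, and their size counts gates and wires. This includes finite-precision neural networks followed by a sampling step. In Secs. 3–5, circuits may also contain gates for $E$ and $D$. We call this the **black-box** setting.

**Definition 2.** A **policy** of size $T\ge n$ with $b$ bits of memory is a circuit of size at most $T$, called once per step with fresh coins. It receives a *view* and a string $z\in\{0,1\}^b$, initially zero. It returns a child of the current state and a new value of $z$.

- The policy is **Markovian** if its view is the current state.
- It is **history-dependent** if its view is the trajectory so far.
- A policy of either kind with $b=0$ is **oblivious** if the order in which it assigns the variables is independent of the terminating state.

Unless memory is mentioned, $b=0$.

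For $b=0$, the first two classes correspond to Markovian flows and general flows. The third includes every Markovian flow whose backward policy $P_B$ depends only on which variables are assigned, such as a fixed order or the uniform $P_B$.

A **configuration** is a pair $c=(\text{view},z)$. The number $W_k$ of configurations after $k$ steps satisfies

$$
W_k\le 2^{b+k}\binom nk\ \ \text{(Markovian)},\qquad W_k\le 2^b(2n)^k\ \ \text{(history-dependent)}.\tag{1}
$$

The **rollout** from $c$ runs the policy from $c$ to termination. It is a circuit without inputs, of size at most $T'=n^{O(1)}T$.

### 2.3 Coverage

**Definition 3.** The **coverage** of a policy is the least size of a set $K\subseteq C$ such that $P_T(C\setminus K)\le 1/2$. The **mode capacity** of a class of black-box policies is

$$
\min_E\ \max_{\text{policies in the class}}\ \text{coverage}.
$$

For the three classes of Def. 2 we denote it by $M_{\rm Mar}(T,b)$, $M_{\rm hist}(T,b)$ and $M_{\rm obl}(T)$.

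An exact sampler has coverage $2^{m-1}$. The policy is chosen after $E$, so the definition puts no limit on training.

## 3 The First Steps Are a Bottleneck

We first construct a reward for which no small circuit can produce many modes extending a prescribed state.

**Lemma 4.** *There is a coded reward with the following property. Let $|s|=k\le n/3$, let $S\ge n$, and let $A$ be a black-box circuit of size at most $S$ with no inputs and $n$ output bits. Then some $K\subseteq C$ with $|K|\le S^2$ satisfies*

$$
\Pr[A\in C_s\setminus K]\le 70\,S\,2^{-k}.
$$

**Proof.** Let $\pi$ be a uniformly random permutation of $\{0,1\}^n$, and set $E(r)=\pi(r,0^m)$. Fix $s,S,A$, and put $L=S^2$ and $\delta=70S2^{-k}$. We may assume $\delta<1$.

Consider the experiment that runs $A$ independently $J=\lceil 2L/\delta\rceil$ times and applies $D$ to each output. It *succeeds* if the outputs include $L$ distinct elements of $C_s$.

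Suppose the conclusion fails for a given $\pi$. Until $L$ elements have been found, each run finds a new one with probability greater than $\delta$. The expected number of runs needed is at most $L/\delta$. By Markov's inequality, the experiment succeeds with probability at least $1/2$.

We now bound the probability of success over random $\pi$. Each $E$ or $D$ gate is evaluated with one query to $\pi$ or $\pi^{-1}$. Since $S<2^k$, the number $Q$ of queries satisfies

$$
Q\le J(S+1)\le \frac{6LS}{\delta}=\frac{6}{70}L2^k\le 2^{n-1}.
$$

Call a query a *hit* if it reveals a previously unseen pair $(u,\pi(u))$ with $\pi(u)\in C_s$. Given the past, the answer to a new query is uniform over at least $2^{n-1}$ strings. A forward query is thus a hit with probability at most $2^{n-k}/2^{n-1}$, and an inverse query with probability at most $2^m/2^{n-1}$. Both bounds are at most $2^{1-k}$.

Every output is passed to $D$, so success requires $L$ hits. Its probability is at most

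$$
\binom QL2^{(1-k)L}\le\Big(\frac{2eQ}{L2^k}\Big)^L\le\Big(\frac{12e}{70}\Big)^L\le2^{-L}.
$$

The conclusion therefore fails for $(s,S,A)$ with probability at most $2^{1-S^2}$. There are $3^n$ states and $2^{O(S\log S)}$ circuits of size at most $S$. The sum of $3^n2^{O(S\log S)}2^{1-S^2}$ over $S\ge n$ tends to zero, so some $\pi$ works for all triples. ∎

**Proposition 5.** *Take the reward of Lemma 4, any policy of size $T$, and any $k\le n/3$. There is a set $K\subseteq C$ with*

$$
|K|\le W_k\,T'^2\qquad\text{and}\qquad P_T(C\setminus K)\le70\,T'2^{-k}.
$$

*For an oblivious policy, one can take $|K|\le2^kT'^2$.*

**Proof.** Let $c$ be a configuration after $k$ steps, with state $s$. Its rollout always outputs an extension of $s$. Lemma 4 gives a set $K_c$ of at most $T'^2$ modes such that the rollout lands in $C\setminus K_c$ with probability at most $\delta=70T'2^{-k}$. Taking $K=\bigcup_cK_c$ and averaging over $c$ proves the first claim.

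For an oblivious policy, let $\sigma$ be the ordered list of the first $k$ variables assigned, and let $X$ be the terminating state. At most $2^k$ configurations are consistent with $\sigma$. Let $K_\sigma$ be the union of their sets $K_c$. Then $\Pr[X\in C\setminus K_\sigma]\le\delta$. By independence this probability equals $\mathbb E_\sigma P_T(C\setminus K_\sigma)$, so some $K_\sigma$ works. ∎

The second claim is stable under approximation. If the law of $(\sigma,X)$ is within total variation distance $\eta$ of the product of its marginals, the same proof gives $\delta+\eta$.

## 4 Unassigned Variables as Memory

The factor $\binom nk$ in (1) counts choices of positions. We now show that a policy can use these choices to reach distinct modes, for every coded reward.

### 4.1 A list that serves every seed

The policy will draw a seed gradually, through its first $k$ choices of positions. It has to assign values at these positions before the seed is complete. The next lemma makes those values compatible with every seed.

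Set $N=12n2^k$. Given $w_1,\dots,w_N\in\{0,1\}^m$, call a state $s$ **heavy** if $|s|=k$ and $E(w_j)\ge s$ for at least $12n$ indices $j$.

**Lemma 6.** *For every $E$, a uniformly random list has the following property with probability $1-2^{-\Omega(n)}$. For every heavy $s$ and every $a\in\{0,1\}^m$, some $j$ satisfies $E(a\oplus w_j)\ge s$.*

**Proof.** Let $|s|=k$ and $\mu=|C_s|/|C|$.

If $\mu\le2^{-k-1}$, the number of $j$ with $E(w_j)\ge s$ is binomial with mean at most $6n$. By the Chernoff bound, $s$ is heavy with probability at most $e^{-2n}$.

If $\mu>2^{-k-1}$, fix $a$. The strings $E(a\oplus w_j)$ are independent uniform modes. None extends $s$ with probability at most $e^{-\mu N}\le e^{-6n}$.

The total probability of failure is at most $3^ne^{-2n}+3^n2^me^{-6n}=2^{-\Omega(n)}$. ∎

Fix such a list. The **majority rule** gives a chosen variable its most frequent value among those $E(w_j)$ that extend the current state, breaking ties towards zero. Each step retains at least half of these entries. After $k$ steps the state is heavy, whichever variables were chosen.

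### 4.2 Writing a mode without forgetting it

**Proposition 7.** *Let $k,\ell\ge1$ and $k\ell+b\le m$. For every coded reward there is a policy of size $2^kn^{O(1)}$, with $b$ bits of memory, such that*

$$
P_T(C)=1\qquad\text{and}\qquad\max_xP_T(x)\le24n\,2^{k-k\ell-b}
$$

*in each of the following settings:*

1. *the policy is history-dependent, provided that $k\le n/2$ and $2^\ell\le n/2$;*
2. *the policy is Markovian, provided that $k2^\ell\le n/4$.*

*Its coverage is thus at least $2^{b+k\ell-k}/(48n)$.*

**Proof.** Both policies draw $z\in\{0,1\}^b$ uniformly in the first step and keep it in memory. In each of the first $k$ steps, they use $\ell$ fresh bits to select a variable and assign it by the majority rule.

Let $u\in\{0,1\}^{k\ell}$ be the concatenation of these selection bits. The resulting state $s(u)$ is heavy and can be recomputed from $u$. Put $a=(u,z,0,\dots,0)\in\{0,1\}^m$, and define

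$$
x(u,z)=E(a\oplus w_j),\quad\text{where $j$ is least such that }E(a\oplus w_j)\ge s(u).
$$

Lemma 6 guarantees that $j$ exists. Each mode $x$ arises from at most $N$ pairs $(u,z)$, because $a$ must be one of the strings $D(x)\oplus w_j$.

**First setting.** Each selection is among the first $2^\ell$ unassigned variables. The trajectory then determines $u$. Every later step recomputes $x(u,z)$ and copies one more variable from it.

**Second setting.** Later assignments hide the first $k$ positions, so the seed has to be moved. Divide the variables into a set $V_1$ made of $k$ blocks of size $2^\ell$, two flags $f_0,f_1$, and the remaining set $V_2$, of size at least $n/2$. The policy has four phases. The condition in italics identifies each phase from the state.

1. *No flag and fewer than $k$ variables of $V_1$ are assigned.* Select a uniform variable of the next block and apply the majority rule.

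2. *No flag and exactly $k$ variables of $V_1$ are assigned.* Read $u$ from their positions and compute $x=x(u,z)$. Let $\beta$ be the majority value of $x$ on $V_2$, breaking ties towards zero. Let $i_1<i_2<\cdots$ be the positions in $V_2$ where $x$ equals $\beta$. There are at least $n/4\ge k\ell$ of them. Reserve the set
$$
I=\{i_j:j\le k\ell,\ u_j=1\}.
$$
Copy from $x$ the first unassigned variable of $V_2\setminus I$. If there is none, copy the flag $f_\beta$ from $x$.

3. *One flag is assigned and $V_1$ is incomplete.* The identity of the assigned flag gives $\beta$. All unassigned variables of $V_2$ have value $\beta$ in $x$, so the state determines $x$ on $V_2$. It therefore determines $i_1,i_2,\dots$, and $u_j=1$ exactly when $i_j$ is unassigned. Recompute $x(u,z)$ and copy the first unassigned variable of $V_1$.

4. *One flag is assigned and $V_1$ is complete.* Give the value $\beta$ to the first unassigned variable of $V_2$. If there is none, only $f_{1-\beta}$ remains. Use $D$ to give it the least value that produces a mode. Such a value exists because $x$ is a mode.

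On states that are never reached, the policy makes any legal move.

The output agrees with $x(u,z)$ except possibly at $f_{1-\beta}$, and it determines $\beta$. Each output thus arises from at most $2N=24n2^k$ of the $2^{k\ell+b}$ equally likely pairs $(u,z)$.

In both settings, a step uses $O(N)$ calls to $E$, at most two calls to $D$, and $Nn^{O(1)}$ other operations. ∎

**Example 8.** Suppose that $x$ equals $01001001$ on $V_2$ and $u=101$. Then $\beta=0$, and phase 2 leaves the first and third zeros unassigned. The resulting pattern ${*}10{*}1001$, together with $\beta$, determines both $u$ and the missing values.

### 4.3 The mode capacity

**Proposition 9.** *There is an absolute constant $\alpha$ such that the following holds as $n\to\infty$. Let $t=\log T\ge\alpha\log n$ and $b\le n/4$. If $t=o(n)$, then*

$$
\log M_{\rm obl}(T)=\Theta(t),\qquad \log M_{\rm Mar}(T,b)=b+t\log\frac nt\pm O(t+\log^2n).
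$$

*If $t=o(n/\log n)$, then also*

$$
\log M_{\rm hist}(T,b)=b+t\log n\pm O(t+\log^2n).
$$

**Proof.** For the upper bounds, apply Prop. 5 with $k=\lceil\log(70nT')\rceil=t+O(\log n)$. This gives $P_T(C\setminus K)\le1/n$. The estimates follow from (1) and $\log\binom nk\le k\log(en/t)$.

For the lower bounds on $M_{\rm Mar}$ and $M_{\rm hist}$, choose $k=t-O(\log n)$ so that the policies of Prop. 7 have size at most $T$. Take $\ell=\lfloor\log(n/(4k))\rfloor$ in the Markovian case and $\ell=\lfloor\log(n/2)\rfloor$ in the other. In the stated ranges $k\ell=o(n)$, so $k\ell+b\le m$ and Prop. 7 gives the claims.

For the lower bound on $M_{\rm obl}$, store $T/n^{O(1)}$ modes in the circuit. Assign the variables left to right with their conditional frequencies in this table, rounded to $2n$ bits. The output is within $o(1)$ of uniform on the table in total variation, so the coverage is at least a third of its size. ∎

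For $T=n^c$ with a constant $c\ge\alpha$ and no memory, the Markovian capacity is $n^{(c\pm O(1))\log n}$. The threshold $1/2$ in Def. 3 is unimportant: the upper bounds hold with threshold $1/n$, and the policies of Prop. 7 always produce a mode.

## 5 Markovian Flows Can Be Exponentially More Costly

The gap between the last two capacities arises because a trajectory records an ordered list of positions, whereas a state records a set. Adding a few variables that the reward ignores makes this difference decisive.

Let $d=\lceil2n/\log n\rceil$. The **padded reward** on $G_{n+d}$ is $R^+(x,y)=R(x)$, where $y\in\{0,1\}^d$.

**Lemma 10.** *For every coded reward, the following hold.*

1. *A history-dependent policy of size $n^{O(1)}$ samples exactly in proportion to $R^+$. A circuit of size $n^{O(1)}$ samples its trajectory exactly, given the terminating state.*
2. *For every Markovian policy of size $T$ on $G_{n+d}$, there is a Markovian policy on $G_n$, of size $n^{O(1)}T$ and with $2d$ bits of memory, that gives $x$ the same law.*

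**Proof.** For the first claim, set $\ell=\lfloor\log(n/\log n)\rfloor$ and $k=\lceil m/\ell\rceil$, so that $k+2^\ell\le d$. In each of the first $k$ steps, choose uniformly among the first $2^\ell$ unassigned padding variables and assign a uniform value. The choices of position spell $k\ell$ uniform bits, which can be read from the trajectory. Let $r$ be the first $m$ of them.

Write $E(r)$ left to right, and then fill the remaining padding left to right with uniform values. The padding values are uniform and independent of $r$, so the sampler is exact. To sample a trajectory given $(x,y)$, append $k\ell-m$ uniform bits to $D(x)$ and replay the procedure with the values $y$.

For the second claim, keep the partial assignment of the padding in memory. One new step runs the original policy until it assigns a variable of $x$, which takes at most $d+1$ calls. ∎

**Proposition 11.** *For the padded version of the reward of Lemma 4, a history-dependent policy of size $n^{O(1)}$ is exact. Every Markovian policy of size at most $2^{n/200}$ has total variation error $1-2^{-\Omega(n)}$.*

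**Proof.** The first claim is Lemma 10(1). For the second, apply Lemma 10(2) and then Prop. 5 with $k=\lfloor n/50\rfloor$. Here $T'\le2^{n/100}$ and $\binom nk\le2^{0.142n}$. We obtain a set $K$ with

$$
|K|\le2^{2d+k}\binom nkT'^2\le2^{0.19n},\qquad\Pr[x\in C\setminus K]\le140\cdot2^{-n/100}.
$$

Under the target, the same event has probability at least $1-2^{-0.31n}$. ∎

The non-Markovian flow in this example has a Markovian equivalent, by Prop. 23 of Bengio et al. (2023). Its forward policy requires exponential size. So does that of every other Markovian flow whose terminating flows are even approximately correct.

## 6 Rewards Computed by Small Circuits

We now remove the $E$ and $D$ gates. *Efficient* means computed by a family of polynomial-size circuits, and this convention also applies to cryptographic primitives and their adversaries. *Negligible* means $n^{-\omega(1)}$.

### 6.1 Forcing an early commitment

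We want every sufficiently large partial assignment of $E(r)$ to nearly determine a hash of $r$. Writing $r$ in fixed positions would fail, since a policy could assign those positions first. We therefore let the hash decide where $r$ is written.

**Lemma 12.** *Let $2\le\lambda\le n/100$. There are circuits of size $n^{O(1)}$, with gates for a function $h:\{0,1\}^m\to\{0,1\}^\lambda$, that define a coded reward $(E_h,D_h)$ for every $h$. For every $h$ and every state with $|s|=13\lambda$,*

$$
\big|\{h(r):E_h(r)\ge s\}\big|<n.
$$

**Proof.** Let $g:\{0,1\}^\lambda\to\{0,\dots,7\}^{n-\lambda}$ be given by a random polynomial of degree less than $n$ over the field with $8^{n-\lambda}$ elements. Its values are uniform and $n$-wise independent. Index their coordinates by the last $n-\lambda$ variables.

Call variable $i$ *free for $v$* if $g(v)_i\ge2$. The expected number of free variables is at least $0.74n$. By Hoeffding's inequality, some $v$ has fewer than $m$ free variables with probability at most $2^\lambda e^{-0.11n}$.

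Call $s$ *compatible with $v$* if no assigned variable $i$ among the last $n-\lambda$ has $g(v)_i=1-s_i$. If $|s|=13\lambda$, this has probability at most $(7/8)^{12\lambda}\le4^{-\lambda}$. The probability that some such $s$ is compatible with $n$ distinct values $v$ is at most

$$
3^n2^{\lambda n}4^{-\lambda n}\le(3/4)^n.
$$

Fix a $g$ for which neither event occurs. To compute $E_h(r)$, let $v=h(r)$ and write $v$ in the first $\lambda$ variables. Write $r$, followed by zeros, in the variables free for $v$. Write $g(v)_i$ in each remaining variable $i$.

The decoder reads $v$, then reads $r$, and checks that $E_h(r)$ equals its input. Finally, $E_h(r)\ge s$ implies that $s$ is compatible with $h(r)$. ∎

Fix a policy for this reward and put $k=13\lambda$. Let $p(c,x)$ be the joint law of the configuration after $k$ steps and the terminating state, and let $p(x\mid c)$ be the law of the rollout. Write $x\sim x'$ if $x$ and $x'$ are distinct modes with the same hash. Decoding such a pair gives a collision of $h$.

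**Lemma 13.** *Let $0\le\omega(c,x)\le p(c,x)$, with $\omega(c,x)=0$ for $x\notin C$. There is a set $K\subseteq C$ with $|K|\le nW_k$ and*

$$
\Big(\sum_c\sum_{x\notin K}\omega(c,x)\Big)^2\le n\sum_c\sum_{x\sim x'}\omega(c,x)\,p(x'\mid c).\tag{2}
$$

**Proof.** By Lemma 12, fewer than $n$ hash values occur in the support of $\omega(c,\cdot)$. For each $c$ and each such value $v$, put into $K$ a mode with hash $v$ that maximizes $\omega(c,\cdot)$. Let $e_{c,v}$ be the total weight of the other modes with hash $v$, and let $e_c=\sum_ve_{c,v}$.

Every mode $x$ with hash $v$ satisfies $\sum_{x':x'\sim x}\omega(c,x')\ge e_{c,v}$, and these modes have total weight at least $e_{c,v}$. Hence

$$
\sum_{x\sim x'}\omega(c,x)\,\omega(c,x')\ge\sum_ve_{c,v}^2\ge e_c^2/n.
$$

Only configurations with $p(c)>0$ contribute, and for these $p(x'\mid c)\ge\omega(c,x')/p(c)$. The right side of (2) is thus at least $\sum_ce_c^2/p(c)$. By Cauchy–Schwarz this is at least $(\sum_ce_c)^2$, which is at least the left side. ∎

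### 6.2 Coverage of trained policies

Let $h_\kappa:\{0,1\}^m\to\{0,1\}^\lambda$ be a keyed family computed by a circuit of size $H$, with $\lambda$ as in Lemma 12. Let $\mathrm{Adv}(S)$ be the largest probability with which a circuit of size $S$, given a random key, finds a collision.

**Proposition 14.** *Suppose that a randomized training circuit of size $T$ maps $\kappa$ to parameters $\theta$, and that a policy of size $T$ reads $\theta$ as an additional input. For the reward given by $E_{h_\kappa}$, there are sets $K=K(\kappa,\theta)$ with $|K|\le nW_{13\lambda}$ and*

$$
\mathbb E_{\kappa,\theta}\,P_T(C\setminus K)\le\sqrt{n\,\mathrm{Adv}\big(n^{O(1)}(T+H)\big)}.
$$

**Proof.** For each $(\kappa,\theta)$, apply Lemma 13 with $\omega(c,x)=p(c,x)\mathbf 1_C(x)$. Consider the circuit that computes $\theta$, runs the policy for $13\lambda$ steps, performs two independent rollouts, and decodes both. Given $(\kappa,\theta)$, it finds a collision with probability at least the double sum on the right of (2). Average over $(\kappa,\theta)$ and apply Jensen's inequality. ∎

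Taking $\theta=\kappa$ covers reward-conditional GFlowNets. We record two consequences, both with $H=n^{O(1)}$.

**Ordinary collision resistance.** Take $\lambda=\lceil\sqrt n\rceil$ and $b\le m-n^{2/3}$. By (1), $|K|/|C|$ is negligible. Every efficiently trained efficient policy then has expected total variation error negligibly close to one. By comparison, $m$ bits of memory suffice for exact sampling, since they can hold $r$.

**Exponential collision resistance.** Suppose that $\mathrm{Adv}(S)\le S^{O(1)}2^{-\Omega(\lambda)}$ and $t=o(n)$. Some $\lambda=\Theta(t)$ makes the bound in Prop. 14 at most $1/(2n)$. With probability at least $1-1/n$, the logarithm of the coverage is then at most $b+O(t\log(n/t))$ for Markovian policies and $b+O(t\log n)$ for history-dependent ones. Once $T$ exceeds a fixed polynomial, Prop. 7 attains these orders in the ranges of Prop. 9. Its only training consists of drawing the list of Lemma 6.

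### 6.3 The Markov property and one-way functions

The usual training objectives involve a backward policy as well as a forward one. For such pairs we can identify exactly when the Markov property is costly.

**Definition 15.** An **efficient GFlowNet** consists of an efficient policy and an efficient *backward sampler*, which maps a terminating state to a random trajectory ending there. Its **gap** $\Delta$ is the total variation distance between two laws on trajectories. The first is that of the policy. The second is that of the backward sampler applied to an exact target sample.

The condition $\Delta=0$ is trajectory balance, namely $ZP_F(\tau)=R(x)P_B(\tau\mid x)$. We use two known results. Both are black-box reductions, so they apply to circuit families.

- **Universal one-way hashing** (Naor and Yung, 1989; Rompel, 1990). Suppose that one-way functions exist, and fix $\gamma>0$ and an input length at most $n$. There is an efficient family $H_\kappa$ with uniform keys, whose keys and outputs have at most $n^\gamma$ bits, with the following property. An efficient adversary that chooses an input before seeing $\kappa$ finds a different input with the same image with only negligible probability.

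- **Distributional inversion** (Impagliazzo and Luby, 1989). Let $f$ be efficient, let $\rho$ be a uniform input, and let $\nu$ be a polynomial. Suppose that, for every efficient $A$ and all large $n$, the laws of $(\rho,f(\rho))$ and $(A(f(\rho)),f(\rho))$ are at total variation distance more than $1/\nu(n)$. Then one-way functions exist.

**Proposition 16.** *The following statements are equivalent.*

1. *One-way functions exist.*
2. *There is a family of rewards on $G_{n'}$, with $n\le n'\le2n$, for which an efficient history-dependent GFlowNet has gap zero, while $1-\Delta$ is negligible for every efficient GFlowNet with a Markovian policy.*

**Proof.** $1\Rightarrow2$: Split $r\in\{0,1\}^m$ as $(\kappa,r')$. Set $h(r)=(\kappa,H_\kappa(r'))$ with $\gamma=1/3$, padded to $\lambda=\lceil\sqrt n\rceil$ bits. Given a uniform $r$, an efficient circuit finds another preimage of $h(r)$ with negligible probability.

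Take the padded reward of $E_h$. Lemma 10(1) gives a history-dependent GFlowNet with gap zero.

Now take an efficient GFlowNet with a Markovian policy. Along a trajectory, let $c$ be the state just after $13\lambda$ variables of $x$ have been assigned. This is a configuration of the policy in Lemma 10(2). Let $p$ and $q$ be the laws of $(c,x)$ under the forward and backward trajectory laws, and put $\omega=\min(p,q)$. Its total mass is at least $1-\Delta$.

Lemma 13 gives a set $K$ of size at most $n2^{2d}(2n)^{13\lambda}=2^{o(n)}$. Under $q$, the string $x$ is uniform on $C$. Therefore

$$
\sum_c\sum_{x\notin K}\omega(c,x)\ge1-\Delta-2^{o(n)-m}.\tag{3}
$$

Given a uniform $r$, compute $x=E_h(r)$, add uniform padding, and run the backward sampler to obtain $c$. Roll out from $c$ to obtain $x'$, and return $D_h(x')$. This finds another preimage of $h(r)$ with probability

$$
\sum_c\sum_{x\sim x'}q(c,x)\,p(x'\mid c),
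$$

which must be negligible. Since $\omega\le q$, (2) and (3) show that $1-\Delta$ is negligible.

$2\Rightarrow1$: This direction is the standard extrapolation argument (Impagliazzo and Levin, 1990). Let $X(\rho)$ be the output of the exact policy on coins $\rho$. Choose $a$ with $n'\le2^a<2n'$. For $0\le i<2^a$, let $f(\rho,i)$ consist of $i$ and the first $\min(i,n')$ bits of $X(\rho)$.

If one-way functions do not exist, some efficient $A$ inverts $f$ distributionally with error at most $1/(16n)$ for infinitely many $n$. Let $\varepsilon_i$ be its error conditional on $i$. Since $f$ reveals $i$, the overall error is the average of the $\varepsilon_i$. Thus $\sum_i\varepsilon_i\le1/4$.

Define a left-to-right policy that applies $A$ to the current prefix, obtains coins $\rho'$, and assigns the next bit of $X(\rho')$. This policy is Markovian. Replacing the exact conditionals by these steps one at a time shows that its error is at most $\sum_i\varepsilon_i$. With the deterministic left-to-right backward sampler, its gap is at most $1/4$ for infinitely many $n$. This contradicts statement 2. ∎

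## 7 Related Work

### 7.1 Contrast with Sequential and Insertional Samplers

Computational limits of left-to-right generation are well established (Vadhan and Zheng, 2012; Lin et al., 2021). Arnon et al. (2026) show that $b$ bits of private state can be removed from such a sampler at a cost of about $2^b$ in size, which extends these limits to logarithmic memory.

They also construct a pseudorandom generator that a stateless insertional sampler can produce, by exploiting the randomness of the insertion positions. This is the closest precedent for Prop. 7. Their generator is designed for that purpose, whereas Prop. 7 applies to every coded reward and has the optimal exponent.

Finally, they separate insertional from general samplers, using subexponentially secure one-way functions and tokens of linear bit length. Insertion defines a different DAG, so that theorem is formally incomparable with ours. The bounds here use binary variables, allow almost enough memory to store the sample, and determine how many modes remain attainable.

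### 7.2 Contrast with Any-Order and Path-Dependent Models

Kim et al. (2025) exhibit hard conditionals that a favorable order avoids. Our impossibility bounds range over all randomized and adaptive orders. Yang et al. (2025) simulate any-order generation left to right by emitting positions together with values. That simulation produces a longer output, so it is consistent with Prop. 9. Chen and Wang (2026) use a random set of points as a hard target for masked diffusion, and bound the number of queries to an approximate score oracle.

The separations of da Silva et al. (2026) arise from specific policy architectures. Props. 11 and 16 hold for all circuits of the stated size, even though those circuits see the entire state.

### 7.3 Origins of the techniques

Lemma 4 uses the standard method of making a query experiment fail so strongly that a union bound over circuits is possible. Its conclusion resembles the keyless multi-collision resistance of Bitansky et al. (2018). Lemma 6 is a binning argument in the style of Kuznetsov and Tsybakov (1974), and moving the seed in Prop. 7 is in the spirit of write-once memory codes (Rivest and Shamir, 1982).

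Lemma 12 adapts random codes for list decoding from erasures (Guruswami, 2003) to a family of subcubes. Completing a committed prefix twice is familiar from inaccessible entropy (Haitner et al., 2009). The backward-then-forward move in Prop. 16 was used as an MCMC proposal by Zhang et al. (2022).

## 8 Conclusions and Open Questions

The equivalences between flows proved by Bengio et al. (2023) cannot be strengthened to preserve policy size. In the worst case, choosing the backward policy well multiplies the logarithm of the coverage by $\Theta(\log(n/\log T))$. Passing to a Markovian flow can increase the required size exponentially. Hidden memory removes these limits only when it can hold nearly all the entropy of the target.

These are worst-case results for policies that assign one variable per step. The sharp constants are proved in the black-box setting. Prop. 14 covers policies obtained efficiently from the key, and does not cover policies with a hard-wired trapdoor for it. It remains open whether the quasi-polynomial bound holds for all policies on one fixed efficient reward under a standard assumption. The mode capacity of other DAGs, including those used to build molecules, is also open.
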